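# A Short Proof of the Learning Guarantees for Preference-based Knowledge Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia (2025) distills a teacher policy by solving a min-max game over a likelihood confidence set of reward models, and states a regret bound for the online method and a suboptimality bound for the offline one. We derive both, for general and for linear reward classes, from one lemma. Its proof consists of the two-square identity, Ville's inequality and a union bound. The resulting bounds are stronger, with the sigmoid constant $\kappa$ replaced by $\sqrt\kappa$. The two theorems are false exactly as printed. We prove them under the hypotheses that Jia's own proofs use, and show by example that none of the four corrections can simply be dropped.

## 1 Introduction

Knowledge distillation [5] trains a small language model to reproduce the abilities of a large one. In preference-based knowledge distillation (**PbKD**), introduced by Jia [6], the student minimizes its worst performance gap to the teacher over all reward models that explain a set of comparisons nearly as well as the best one does. The main result of [6] is a regret bound for online PbKD, of order $\sqrt{T\log T\log(T/\delta)}$ for linear rewards. A companion theorem treats offline data.

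The proofs in [6] use seven supporting lemmas. They pass from likelihood to Hellinger distance, then to total variation, and then to reward error by inverting the sigmoid. Independent and adaptive data are handled separately. Two facts that the proofs need are left unproved: that the confidence set contains the true reward, and that the estimates hold in all rounds simultaneously.

We replace all of this with the inequality
$$L_t(r)+\frac{Q_t(r)}{8\kappa}\le\bar\zeta_t\qquad\text{for all rounds }t\text{ and all rewards }r. \tag{1}$$
Here $L_t(r)$ is half the log-likelihood ratio of $r$ against the true reward, $Q_t(r)$ is its cumulative squared error, and $\bar\zeta_t$ is the confidence radius. Dropping $Q_t$ shows that the true reward is in the confidence set. Keeping it shows that every member of the set is accurate. No intermediate distance is needed, because the exponential moment of one comparison can be computed exactly.

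**What is proved.** The printed statements in [6] differ in four places from what their proofs use. We follow the proofs.

1. **Labels.** The online algorithm declares the teacher the winner of every comparison. Its analysis draws labels from the true preference model, and so do we.
2. **Sign.** The concentrability coefficients are defined with $r^*-r$ in the numerator but applied with $r-r^*$. We use $r-r^*$.
3. **Offline radius.** The printed radius tends to zero, although the likelihood is a sum. The proof uses a radius of order $\log(\mathcal N_N/\delta)/N$ for the average. We use the corresponding radius for the sum.
4. **Exploration.** The last step of the proof of the linear regret bound assumes that the policy being queried maximizes an uncertainty score. We assume the weaker condition (E) of Section 5, and only for that bound.

Appendix D gives a counterexample to each printed version. With these corrections we obtain every bound in Theorems 1 and 2 of [6], with explicit constants.

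## 2 Related Work

**Offline Preference Learning.** The closest earlier result is Theorem 1 of Zhan et al. [13]. With the teacher as reference policy, it is the general offline bound of [6], with a factor $\kappa$. Our min-max step (8) is theirs. Their estimate of the reward error goes through distances between preference probabilities, as does the finite-class argument of Wu et al. [10]. Zhu et al. [16] treat linear rewards by strong convexity and concentration of the gradient.

**Online Preference Learning.** Pairing a learner with a second policy that maximizes uncertainty is the design of Xiong et al. [11] and Ye et al. [12]. The determinant argument in Appendix C is the classical elliptical potential argument, and the optimism in Remark 3 is also standard [1, 4]. Recent algorithms that choose both responses in a comparison remove $\kappa$ from the leading regret term altogether [3, 14].

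**Likelihood Confidence Sets.** The analyses in [3, 14] rest on the uniform Bernstein inequality of Bakhtiari et al. [2]. That route needs a variance condition for the log loss and a further step from Kullback–Leibler divergence to squared error. We need none of these three ingredients, and the tools we do use are old. The normalized exponential of half a log-likelihood ratio is standard [15] and also appears in [6]. Reading both validity and accuracy from one inequality follows Russo and Van Roy's treatment of least squares [8]. Quadratic lower bounds on logistic Rényi divergences, of which (7) is one, can also be derived from the log-partition function; see, for example, [7]. Our contribution is the short route through these tools, together with the corrections.

## 3 Problem Formulation

A prompt $x$ is drawn from $d_0$, and a policy $\pi$ answers with a trajectory $\tau\sim\pi\mid x$. A reward model $r$ gives the policy the value $J(\pi,r)=\mathbb E\,r(x,\tau)$. The token-level structure of $\tau$ plays no role. We write $\pi_E$ for the teacher, $\Pi$ for the student class, $\mathcal G$ for the reward class and $r^*$ for the true reward. Let $\pi^*$ maximize $J(\cdot,r^*)$ over $\Pi$. As in [6], optima over $\Pi$ are assumed to be attained.

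**Preference Learning.** A comparison is a triple $z=(x,\tau_0,\tau_1)$, and the label $o=1$ means that $\tau_0$ wins. With $\sigma(u)=1/(1+e^{-u})$, set
$$f_r(z)=r(x,\tau_0)-r(x,\tau_1),\qquad \mathbb P_r(1\mid z)=\sigma(f_r(z))=1-\mathbb P_r(0\mid z).$$
The error and the likelihood score of $r$ are
$$g_r=f_r-f_{r^*},\qquad \ell_r(o;z)=\frac12\log\frac{\mathbb P_r(o\mid z)}{\mathbb P_{r^*}(o\mid z)}.$$

The data are $\xi_s=(o_s;z_s)$ for $s=0,1,\dots$, and the law of $z_s$ may depend on the past. Given the past and $z_s$, the label $o_s$ has law $\mathbb P_{r^*}(\cdot\mid z_s)$. Let $\mathbb E_s$ denote integration against the conditional law of $\xi_s$ given the past, and put
$$L_t(r)=\sum_{s<t}\ell_r(\xi_s),\qquad Q_t(r)=\sum_{s<t}\mathbb E_s\,g_r^2 .$$

**Definition 1 (Bracketing Number).** $\mathcal N_t$ is the least number of brackets $\{\ell:l\le\ell\le u\}$ with $\|u-l\|_\infty\le1/t$ that cover $\mathcal L=\{\ell_r:r\in\mathcal G\}$. For $\delta\in(0,1]$, let
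$$\bar\zeta_t=3+\log(\mathcal N_t^2/\delta).$$

Requiring $l,u\in\mathcal L$, as [6] does, can only increase $\mathcal N_t$. We consider only rounds with $\mathcal N_t<\infty$, since the bounds are otherwise vacuous. Logarithms inside $\mathcal O(\cdot)$ are read as at least $1$, so $\bar\zeta_t=\mathcal O(\log(\mathcal N_t/\delta))$.

**Assumption 1 (Realizability and Curvature).** $r^*\in\mathcal G$, and $\mathbb P_r(0\mid z)\,\mathbb P_r(1\mid z)\ge1/\kappa$ for all $r\in\mathcal G$ and all $z$.

**Assumption 2 (Linearity and Boundedness).** $\mathcal G=\{r_\theta=\theta^\top\phi:\theta\in\Theta\}$, where $\|\phi(x,\tau)\|_2\le1$ and $\Theta$ is any subset of the ball of radius $B$ in $\mathbb R^d$.

In the linear case we write $r^*=r_{\theta^*}$ and
$$\psi(z)=\phi(x,\tau_0)-\phi(x,\tau_1),\qquad v(\pi)=\mathbb E_{x\sim d_0,\ \tau_0\sim\pi_E\mid x,\ \tau_1\sim\pi\mid x}\,\psi(z).$$

**Proposition 1 (Constants of the Linear Class).** *Under Assumption 2 one may take $\kappa=4e^{2B}$, and $\mathcal N_t\le(1+4Bt)^d$. Hence $\bar\zeta_t=\mathcal O(d\log(Bt)+\log(1/\delta))$.*

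**Reward-Guided Imitation Learning.** The gap $\Delta(\pi,r)=J(\pi_E,r)-J(\pi,r)$ is linear in $r$, and under Assumption 2 it satisfies $\Delta(\pi,r_\theta)=\theta^\top v(\pi)$. Given $t$ samples and a radius $\zeta_t$, PbKD computes
$$\mathcal R_t=\Big\{r\in\mathcal G:L_t(r)\ge\sup_{\mathcal G}L_t-\zeta_t\Big\},\qquad \pi^t\in\arg\min_{\pi\in\Pi}\ \sup_{r\in\mathcal R_t}\Delta(\pi,r). \tag{2}$$
The unknown $r^*$ cancels from the definition of $\mathcal R_t$. All proofs are in the Appendix.

## 4 Offline Preference-based Knowledge Distillation

### 4.1 Algorithm

The data are $N$ independent comparisons with $x\sim d_0$, $\tau_0\sim\mu_0\mid x$ and $\tau_1\sim\mu_1\mid x$. We write $\mathbb E_\mu$ for expectation under this law.

> **Algorithm 1 (Offline PbKD [6]).** Solve (2) with $t=N$ and $\zeta_N=\zeta$. Return $\hat\pi=\pi^N$.

### 4.2 Learning Guarantee

**Definition 2 (Offline Concentrability).** $C$ is the least nonnegative constant such that $\Delta(\pi^*,r-r^*)\le C\sqrt{\mathbb E_\mu g_r^2}$ for all $r\in\mathcal G$. If there is none, $C=\infty$.

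**Theorem 1 (Suboptimality).** *Let Assumption 1 hold and let $\zeta\ge\bar\zeta_N$. With probability at least $1-\delta$,*
$$J(\pi^*,r^*)-J(\hat\pi,r^*)\le4C\sqrt{\frac{\kappa\zeta}{N}}. \tag{3}$$
*Suppose also that Assumption 2 holds. Let $\Sigma=\frac\lambda BI+\mathbb E_\mu\psi\psi^\top$, where $0<\lambda\le\max\{\inf_{r\ne r^*}\mathbb E_\mu g_r^2,\ \zeta/N\}$. Then, on the same event,*
$$J(\pi^*,r^*)-J(\hat\pi,r^*)\le8e^B\sqrt{1+4B}\;\|v(\pi^*)\|_{\Sigma^{-1}}\sqrt{\frac\zeta N}. \tag{4}$$

**Remark 1 (Comparison of Rates).** Take $\zeta=\bar\zeta_N$. Since $\sqrt\kappa\le\kappa$ and $1+4B\le2e^{2B}$, (3) and (4) imply the two bounds of [6, Theorem 1]:
$$\mathcal O\Big(\kappa C\sqrt{\tfrac{\log(\mathcal N_N/\delta)}N}\Big)\quad\text{and}\quad\mathcal O\Big((1+e^{2B})\|v(\pi^*)\|_{\Sigma^{-1}}\sqrt{\tfrac{d\log(BN)+\log(1/\delta)}N}\Big).$$
The condition $\lambda\le\mathbb E_\mu g_r^2$ in [6] has no quantifier but is used under a supremum over $r$, which gives the infimum above. We add the option $\lambda\le\zeta/N$ because that infimum is typically zero for continuous classes.

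## 5 Online Preference-based Knowledge Distillation

### 5.1 Algorithm

Each round compares the teacher with a *query policy* $\nu^t$, which may depend on the past in any way. The choice in [6] is $\nu^t=\pi^t$.

> **Algorithm 2 (Online PbKD).** Start from a policy $\nu^0$. For $t=1,\dots,T$:
> 1. Draw $x\sim d_0$, then independently $\tau_0\sim\pi_E\mid x$ and $\tau_1\sim\nu^{t-1}\mid x$. Observe the label and call the sample $\xi_{t-1}$.
> 2. Compute the student $\pi^t$ by (2), and choose $\nu^t$.

### 5.2 Learning Guarantee

Let $\mathrm{Reg}(T)=\sum_{t=1}^T\big(J(\pi^*,r^*)-J(\pi^t,r^*)\big)$.

**Definition 3 (Online Concentrability).** $C^t$ is the least nonnegative constant such that $\Delta(\pi^*,r-r^*)\le C^t\sqrt{Q_t(r)}$ for all $r\in\mathcal G$. If there is none, $C^t=\infty$.

In the linear case, fix $0<\lambda_1\le16B^2$ and let $\Sigma_t=\frac{\lambda_1}BI+\sum_{s<t}\mathbb E_s\psi\psi^\top$. The exploration condition is
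$$\|v(\pi^*)\|_{\Sigma_t^{-1}}\le\|v(\nu^t)\|_{\Sigma_t^{-1}}\qquad(1\le t\le T). \tag{E}$$
It holds whenever $\nu^t$ maximizes $\|v(\pi)\|_{\Sigma_t^{-1}}$ over $\Pi$, as assumed in [6, Appendix C].

**Theorem 2 (Regret).** *Let Assumption 1 hold and let $\zeta_t\ge\bar\zeta_t$ for all $t$. With probability at least $1-\delta$, for all $T$,*
$$\mathrm{Reg}(T)\le4\sqrt\kappa\,\sum_{t=1}^TC^t\sqrt{\zeta_t}. \tag{5}$$
*If Assumption 2 and (E) also hold, then on the same event*
$$\mathrm{Reg}(T)\le16\,e^B\sqrt{d\log\Big(1+\frac{4TB}{d\lambda_1}\Big)\sum_{t=1}^T\zeta_t}. \tag{6}$$

**Remark 2 (Comparison of Rates).** With $\zeta_t=\bar\zeta_t$, (5) and (6) imply the two bounds of [6, Theorem 2]:
$$\mathcal O\Big(\kappa\sum_{t=1}^TC^t\log\frac{\mathcal N_t}\delta\Big)\quad\text{and}\quad\mathcal O\Bigg((1+e^{2B})\sqrt{d\log\Big(1+\frac{TB}{d\lambda_1}\Big)\sum_{t=1}^T\Big(d\log(Bt)+\log\frac1\delta\Big)}\Bigg).$$
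There $\lambda_1$ is required to be at most $\mathbb E_0g_r^2$. Since $|g_r|\le4B$, our range includes all such values.

**Remark 3 (An On-Policy Alternative).** Replace the supremum over $\mathcal R_t$ in (2) by an infimum, and take $\nu^t=\pi^t$. Then (6) holds without (E). One line of the proof changes, as shown in Appendix C.

## 6 Conclusion

Both guarantees for PbKD follow from inequality (1) and short deterministic arguments. The only probabilistic theorem used is Ville's inequality.

**Limitations.** We prove the corrected theorems, since the printed ones are false. In particular, the min-max student that queries only itself satisfies (5), but it can have linear regret when (E) fails. When $\nu^t\ne\pi^t$, the regret counts the students and not the query policies. The simplification lies in the confidence-set analysis, while the min-max and determinant steps are the known ones.

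## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, C. Szepesvári. Eluder dimension: localise it! arXiv:2601.09825.

[3] A. Ben Yahmed, M. Abeille, C. Calauzènes. On the complexity of preference-based bandits. arXiv:2609.39351.

[4] V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

[5] G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531.

[6] C. Jia. Online knowledge distillation with reward guidance. arXiv:2505.18952.

[7] E. M. Khribch, P. Alquier. Convergence of statistical estimators via mutual information bounds. arXiv:2412.18539.

[8] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[9] J. Ville. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.

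[10] D. Wu, C. Shi, J. Yang, C. Shen. Greedy sampling is provably efficient for RLHF. arXiv:2510.24700.

[11] W. Xiong, H. Dong, C. Ye, Z. Wang, H. Zhong, H. Ji, N. Jiang, T. Zhang. Iterative preference learning from human feedback: bridging theory and practice for RLHF under KL-constraint. arXiv:2312.11456.

[12] C. Ye, W. Xiong, Y. Zhang, H. Dong, N. Jiang, T. Zhang. Online iterative reinforcement learning from human feedback with general preference model. arXiv:2402.07314.

[13] W. Zhan, M. Uehara, N. Kallus, J. D. Lee, W. Sun. Provable offline preference-based reinforcement learning. arXiv:2305.14816.

[14] C. Zhang, X. Li, Q. Di, W. Zhang, Q. Gu. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.

[15] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics* 34, 2006.

[16] B. Zhu, J. Jiao, M. I. Jordan. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. arXiv:2301.11270.

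# Appendix

## A Supporting Lemmas

### A.1 One Inequality for the Confidence Set

We use Ville's inequality [9]: a nonnegative martingale with $M_0=1$ satisfies $\mathbb P(\exists t:M_t\ge c)\le1/c$ for every $c>0$.

**Lemma 1 (Likelihood Controls Squared Error).** *Under Assumption 1, inequality (1) holds with probability at least $1-\delta$. On this event, for every $t$ with $\zeta_t\ge\bar\zeta_t$,*
$$r^*\in\mathcal R_t\qquad\text{and}\qquad Q_t(r)\le16\kappa\zeta_t\ \text{ for all }r\in\mathcal R_t.$$

*Proof.* **Step 1.** *Bounding the exponential moment of one comparison.* Fix $r$ and $z$, and let $p=\mathbb P_r(1\mid z)$ and $q=\mathbb P_{r^*}(1\mid z)$. The mean of $e^{\ell_r}$ over the label is
$$A=\sqrt{pq}+\sqrt{(1-p)(1-q)}.$$
The numbers $\alpha=\sqrt{p(1-q)}$ and $\beta=\sqrt{q(1-p)}$ have ratio $e^{g_r/2}$ and product at least $1/\kappa$. The two-square identity gives $A^2+(\alpha-\beta)^2=1$, so
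$$1-A^2=(\alpha-\beta)^2=4\alpha\beta\sinh^2\frac{g_r}4\ge\frac{g_r^2}{4\kappa}.$$
Averaging over $z$ gives
$$\big(\mathbb E_se^{\ell_r}\big)^2\le\mathbb E_sA^2\le1-\frac{\mathbb E_sg_r^2}{4\kappa}\le\exp\Big(-\frac{\mathbb E_sg_r^2}{4\kappa}\Big). \tag{7}$$
Hence the left side of (1) is at most $W_t(\ell_r)$, where
$$W_t(\ell)=\sum_{s<t}\big(\ell(\xi_s)-\log\mathbb E_se^{\ell}\big).$$

**Step 2.** *Bounding $W_t$ uniformly.* By its definition, $e^{W_t(\ell)}$ is a martingale starting at $1$, and $|W_t(\ell)-W_t(\ell')|\le2t\|\ell-\ell'\|_\infty$.

Build a list $\ell^1,\ell^2,\dots$ in stages $t=1,2,\dots$. At stage $t$, keep appending elements of $\mathcal L$ at sup-distance more than $1/t$ from everything already listed, for as long as one exists. The entries are then pairwise more than $1/t$ apart, so a bracket of width $1/t$ holds at most one of them. Stage $t$ therefore ends with at most $\mathcal N_t$ entries in total.

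By Ville's inequality and $\sum_k1/(2k^2)<1$, with probability at least $1-\delta$,
$$W_t(\ell^k)\le\log(2k^2/\delta)\qquad\text{for all }k\text{ and }t.$$
Every $\ell\in\mathcal L$ is within $1/t$ of some $\ell^k$ with $k\le\mathcal N_t$. Thus $W_t(\ell)\le2+\log(2\mathcal N_t^2/\delta)\le\bar\zeta_t$, which proves (1).

**Step 3.** *The two consequences.* Since $Q_t\ge0$ and $L_t(r^*)=0$, (1) gives $0\le\sup_{\mathcal G}L_t\le\zeta_t$. The upper bound says that $r^*\in\mathcal R_t$. The lower bound gives $L_t(r)\ge-\zeta_t$ on $\mathcal R_t$, and then (1) gives $Q_t(r)\le16\kappa\zeta_t$. ∎

On this event we have $\Delta(\pi^t,r^*)\le\sup_{\mathcal R_t}\Delta(\pi^t,\cdot)\le\sup_{\mathcal R_t}\Delta(\pi^*,\cdot)$, by $r^*\in\mathcal R_t$ and (2). Subtracting $\Delta(\pi^*,r^*)$ yields
$$\varepsilon_t:=J(\pi^*,r^*)-J(\pi^t,r^*)\le\sup_{r\in\mathcal R_t}\Delta(\pi^*,r-r^*). \tag{8}$$
Appendices B and C work on this event.

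### A.2 Constants of the Linear Class

*Proof of Proposition 1.* We have $|f_r|\le2B$, and $1/(\sigma(u)\sigma(-u))=2+e^u+e^{-u}\le4e^{2B}$ for $|u|\le2B$.

Since $\log\sigma$ is $1$-Lipschitz and $\|\psi\|_2\le2$, we have $\|\ell_{r_\theta}-\ell_{r_{\theta'}}\|_\infty\le\|\theta-\theta'\|_2$. By comparing volumes, a maximal $1/(2t)$-separated subset of $\Theta$ has at most $(1+4Bt)^d$ points. The brackets $\ell_{r_\theta}\pm1/(2t)$ at these points cover $\mathcal L$. ∎

## B Proofs for Offline PbKD

*Proof of Theorem 1.* Here $Q_N(r)=N\,\mathbb E_\mu g_r^2$, so Lemma 1 gives $\mathbb E_\mu g_r^2\le\eta:=16\kappa\zeta/N$ on $\mathcal R_N$. By (8) and Definition 2, $\varepsilon_N\le C\sqrt\eta$, which is (3).

For (4), take $\kappa=4e^{2B}$. The reward $r^*$ contributes zero to (8). For any other $r_\theta\in\mathcal R_N$, the condition on $\lambda$ gives $\lambda\le\max\{\mathbb E_\mu g_{r_\theta}^2,\zeta/N\}\le\eta$. Since $\|\theta-\theta^*\|_2\le2B$,
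$$\|\theta-\theta^*\|_\Sigma^2\le4B\lambda+\mathbb E_\mu g_{r_\theta}^2\le(1+4B)\eta.$$
By Cauchy–Schwarz,
$$\Delta(\pi^*,r_\theta-r^*)=(\theta-\theta^*)^\top v(\pi^*)\le\sqrt{(1+4B)\eta}\;\|v(\pi^*)\|_{\Sigma^{-1}}.$$
Together with (8), this is (4). ∎

## C Proofs for Online PbKD

*Proof of Theorem 2.* By (8), Definition 3 and Lemma 1, $\varepsilon_t\le C^t\sqrt{16\kappa\zeta_t}$. Summing gives (5). For (6), take $\kappa=4e^{2B}$ and put
$$\rho_t^2=128e^{2B}\zeta_t,\qquad w_t=\|v(\nu^t)\|^2_{\Sigma_t^{-1}}.$$

**Step 1.** *Bounding one round.* For $r_\theta\in\mathcal R_t$, Lemma 1 and $B^3\le e^{2B}$ give
$$\|\theta-\theta^*\|^2_{\Sigma_t}\le4B\lambda_1+Q_t(r_\theta)\le64B^3+64e^{2B}\zeta_t\le\rho_t^2.$$
By (8), Cauchy–Schwarz and (E),
$$\varepsilon_t\le\rho_t\|v(\pi^*)\|_{\Sigma_t^{-1}}\le\rho_t\sqrt{w_t}. \tag{9}$$
Also $\varepsilon_t\le2B\le\rho_t$. Since $\min\{1,w\}\le2\log(1+w)$ for $w\ge0$, we obtain $\varepsilon_t\le\rho_t\sqrt{2\log(1+w_t)}$.

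**Step 2.** *Summing over rounds.* Since $\mathbb E_t\psi=v(\nu^t)$, we have $\Sigma_{t+1}\succeq\Sigma_t+v(\nu^t)v(\nu^t)^\top$. Hence $\det\Sigma_{t+1}\ge(1+w_t)\det\Sigma_t$.

The matrix $M=\Sigma_{T+1}-\Sigma_1$ is positive semidefinite with trace at most $4T$, and $\Sigma_1\succeq(\lambda_1/B)I$. The AM–GM inequality for eigenvalues gives
$$\prod_{t=1}^T(1+w_t)\le\frac{\det\Sigma_{T+1}}{\det\Sigma_1}=\det\big(I+\Sigma_1^{-1/2}M\Sigma_1^{-1/2}\big)\le\Big(1+\frac{4TB}{d\lambda_1}\Big)^d.$$
By Cauchy–Schwarz, $\sum_t\varepsilon_t\le\big(\sum_t\rho_t^2\big)^{1/2}\big(2\sum_t\log(1+w_t)\big)^{1/2}$, and (6) follows. ∎

*Proof of Remark 3.* Lemma 1 holds for any query policies. Since $r^*\in\mathcal R_t$, the modified rule gives $\inf_{\mathcal R_t}\Delta(\pi^t,\cdot)\le\Delta(\pi^*,r^*)$. Therefore
$$\varepsilon_t\le\sup_{r_\theta\in\mathcal R_t}(\theta^*-\theta)^\top v(\pi^t)\le\rho_t\sqrt{w_t}.$$
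This replaces (9), the only use of (E). ∎

## D Counterexamples to the Printed Statements

This appendix is not used in the proofs above. Take one prompt and two responses $a,b$, with $\phi(a)=0$ and $\phi(b)=1$. Let $\Pi=\{a,b\}$ be the deterministic policies, and let $\mathcal G=\{r_+,r_-\}$ with $r_\pm=\pm\phi$. Both assumptions hold with $d=B=1$, and $\mathcal N_t\le2$. Fix $\delta=1/20$.

A win of $b$ over $a$ raises $L_t(r_+)-L_t(r_-)$ by $1/2$, and a win of $a$ over $b$ lowers it by $1/2$. A comparison of identical responses changes nothing. In the first three examples the teacher plays $a$. The min-max student is then $a$ if $r_-\in\mathcal R_t$, and $b$ otherwise.

**Exploration.** Let $r^*=r_+$, $\nu^0=b$ and $\nu^t=\pi^t$ for $t\ge1$. With probability $\sigma(-1)>1/4$, the teacher wins the first comparison. Then $r_-$ maximizes the likelihood, so $\pi^1=a$ for every radius. By induction, all later comparisons are between $a$ and $a$, and $\mathrm{Reg}(T)=T$. This contradicts the printed linear bound, for which $\lambda_1=4$ is admissible.

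**Offline Radius.** Let $r^*=r_-$, so that $\pi^*=\pi_E$ and both offline bounds equal zero. Let $\mu_0$ play $a$, and let $\mu_1$ play $b$ with probability $1/N$, where $N\ge2$. With probability $(1-1/N)^{N-1}\sigma(-1)>1/12$, the response $b$ appears exactly once and wins. If $\zeta<1/2$, then $\mathcal R_N=\{r_+\}$ and the suboptimality is $1$. The printed radius $\mathcal O(\sqrt{\log(\mathcal N_N/\delta)/N})$ is below $1/2$ for large $N$.

**Sign.** Let $r^*=r_+$. The printed numerator $\Delta(\pi^*,r^*-r)$ is $0$ or $-2$, so the printed general bounds are at most zero. Online, the first example has regret $T$. Offline, use $\mu_0,\mu_1$ from the second example. With probability $(1-1/N)^N\ge1/4$ the response $b$ never appears, and the suboptimality is $1$.

**Labels.** Let the teacher be uniform on $\{a,b\}$. For the wrong reward $r$ we have $Q_t(r)=2t$ and $|\Delta(\pi^*,r-r^*)|=1$, so $C^t\le(2t)^{-1/2}$ with either sign. Condition (E) holds because $|v(a)|=|v(b)|$. Both regret bounds are therefore $o(T)$. If every label is set to $1$, however, the run has the same law under $r^*=r_+$ and $r^*=r_-$. The regrets of any run under these two rewards add up to $T$. For one of them, the regret is at least $T/2$ with probability at least $1/2$.
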